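\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\UN}{\ensuremath{\mathsf{UN}}}
\newcommand{\AAm}{\ensuremath{\mathsf{AA}^{-}}}
\newcommand{\AAp}{\ensuremath{\mathsf{AA}^{+}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\textbf{A Short Path From Under-Acceptance To Social Equality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting two groups at equal rates does not by itself make them equally qualified. When does it do so in the long run? Mouzannar, Ohannessian, and Srebro showed that one form of demographic parity, under-acceptance, equalizes the groups even when unconstrained selection would leave them at different equilibria. We give a self-contained proof of this theorem in about a dozen lines. It combines an exact formula for the gap between the groups with one derivative computation, made at the limit of the disadvantaged group. It handles discrete and continuous time together, and shows that the status quo assumption is unnecessary in continuous time.

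We then derive the accompanying utility comparisons and the theorem for a single equilibrium. The one remaining theorem of the original paper, on the cumulative utility of over-acceptance, is false as stated. We give a counterexample and a correction.
\end{abstract}

\section{Introduction}

People respond to the way in which they are selected, so a fairness constraint changes the population to which it is applied. Mouzannar, Ohannessian, and Srebro \cite{MOS} modeled this feedback for two groups under demographic parity, which they call affirmative action. An institution can meet the constraint by rejecting qualified members of the advantaged group (under-acceptance), or by accepting unqualified members of the other group (over-acceptance).

We take their main theorem to be Theorem~3 of \cite{MOS}: under-acceptance leads to equal qualifications even when the unconstrained dynamics has several attracting equilibria. Their Theorem~4 gives the consequences for utility, and their Theorem~1 is the counterpart for a single equilibrium. This paper proves all three.

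The idea is to look at only one point. Under-acceptance multiplies the gap between the groups by a factor that depends on the disadvantaged group alone. That group converges to a stable equilibrium, so the gap closes if the factor is below one \emph{there}. This in turn follows by differentiating one bounded function of one variable.

The contributions are the following:
\begin{itemize}
\item A proof of the main theorem that needs no global contraction, no classification of the points where contraction fails, no boundary cases, and no transfer from discrete to continuous time
\item The removal of the status quo assumption in continuous time, and proofs of the companion theorems from the same ingredients
\item A counterexample to Theorem~2 of \cite{MOS}, and a corrected statement
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:one} and~\ref{sec:many} state the results for one and for several equilibria, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{apx:proofs} and examples in Appendix~\ref{apx:examples}. The main theorem, Theorem~\ref{th:main}, needs only Lemmas~\ref{lem:gap} and~\ref{lem:key}.

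\section{Related Work}\label{sec:related}

The closest work is \cite{MOS}, which contains the only earlier proof that we know of. Three ingredients used here come from it. These are the one-step identity for the gap (in the proof of its Lemma~5), the observation that one group follows its unconstrained trajectory, and the idea that extreme response rates constrain the derivative of the dynamics (in the proof of its Theorem~1). We prove all three again, and use no result of \cite{MOS}.

The original proof of the main theorem locates every point at which the gap fails to contract. It shows that such a point is an equilibrium, shows that it is unstable by treating the two endpoints and the interior separately, and argues that it cannot be reached. Continuous time is then obtained from a transfer lemma, which rests on a further lemma about the order of the groups. Here, one auxiliary function replaces the case analysis, evaluation at the limit replaces the classification and reachability steps, and solving the gap equation replaces both lemmas. The shorter route also settles two loose ends. Factors that are each below one need not have a product tending to zero, and the transfer lemma assumes a global contraction that can fail under the theorem's hypotheses (Appendix~\ref{apx:local}).

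The tools are classical. The absolute value of our gap factor is Dobrushin's contraction coefficient \cite{Dob} for a two-state Markov kernel, and Lemma~\ref{lem:key} applies the usual first-order condition for a maximum along a feasible direction.

The survey \cite{ZL} reports the results of \cite{MOS}. Later studies change the model. Williams and Kolter \cite{WK} treat Beta-distributed populations, and Zhang et al.\ \cite{ZTL} treat hidden qualifications with group-dependent transitions. Montaseri and Gohari \cite{MG} replace the constraint by a penalty, and prove that the gap contracts when all transition probabilities are large enough. No such lower bound is available here.

\section{Model}\label{sec:model}

\subsection{Groups, policies, utility}

The model is that of \cite{MOS}. Groups $A$ and $B$ make up positive fractions $g_A$ and $g_B=1-g_A$ of the population. Their \emph{profiles} $x_t,y_t\in[0,1]$ are the proportions of their members who are qualified at time $t$. Name the groups so that $x_0\ge y_0$, and write
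\[
\Delta_t=x_t-y_t,\qquad m_t=\min(x_t,y_t),\qquad M_t=\max(x_t,y_t).
\]

A policy gives each group \emph{selection rates} $\beta=(\beta(0),\beta(1))$. These are the fractions of the group that are selected and unqualified, and selected and qualified, respectively. A group with profile $z$ receives
\[
\beta=\begin{cases}
(0,\,z)&\text{under the unconstrained policy \UN},\\
(0,\,m_t)&\text{under under-acceptance \AAm},\\
(M_t-z,\,z)&\text{under over-acceptance \AAp}.
\end{cases}
\]
As in \cite{MOS}, one of these policies is applied at all times. We write $\bar x_t,\bar y_t,\bar\Delta_t$ for the trajectories under \UN{} from the same initial profiles.

Given $u(0)\le0\le u(1)$, the \emph{utility} at time $t$ is the average of $u(0)\beta(0)+u(1)\beta(1)$ over the groups, with weights $g_A,g_B$. If $j$ is the group that is behind at time $t$, this gives
\begin{equation}\label{eq:utility}
\begin{gathered}
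U_t(\UN)=u(1)(g_A\bar x_t+g_B\bar y_t),\qquad U_t(\AAm)=u(1)\,m_t,\\
U_t(\AAp)=u(1)\,M_t-g_j\big(u(1)-u(0)\big)|\Delta_t|.
\end{gathered}
\end{equation}

\subsection{Dynamics in Discrete and Continuous Time}

Let $f_0,f_1:[0,1]^2\to[0,1]$ be continuously differentiable, with one-sided derivatives at the boundary. Put $F(z,\beta)=zf_1(\beta)+(1-z)f_0(\beta)$. In discrete time (DT) and continuous time (CT), a group with profile $z_t$ and rates $\beta_t$ evolves by
\[
z_{t+1}=F(z_t,\beta_t)\quad\text{(DT)},\qquad \dot z_t=F(z_t,\beta_t)-z_t\quad\text{(CT)}.
\]
A policy \emph{reaches equality} if $\Delta_t\to0$.

For each policy the CT vector field is Lipschitz and does not point out of the unit square, so solutions exist for all $t\ge0$ and are unique. In particular, groups that meet stay together, and so $x_t\ge y_t$ for all $t$ in CT.

\subsection{The Gap under Under-Acceptance}

Define
\[
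a(z)=f_1(0,z),\qquad b(z)=f_0(0,z),\qquad c(z)=a(z)-b(z),\qquad f(z)=za(z)+(1-z)b(z).
\]
Thus $f$ is the update map under \UN, and $|c|\le1$. The first lemma says that $c$ governs the gap.

\begin{lemma}\label{lem:gap}
Under \AAm,
\begin{equation}\label{eq:gap}
\Delta_t=\Delta_0\prod_{s=0}^{t-1}c(m_s)\quad\text{(DT)},\qquad
\Delta_t=\Delta_0\exp\int_0^t\big(c(m_s)-1\big)\,ds\quad\text{(CT)}.
\end{equation}
Moreover, $m_t=y_t=\bar y_t$ for all $t$ in CT, and also in DT if $c\ge0$.
\end{lemma}

The second says that the gap contracts wherever the unconstrained map does.

\begin{lemma}\label{lem:key}
For every $p\in[0,1]$, if $|f'(p)|<1$ then $|c(p)|<1$.
\end{lemma}

\section{Affirmative Action with One Equilibrium}\label{sec:one}

Suppose first that society equalizes without intervention, in the following sense.

\begin{assumption}[Contraction]\label{as:contraction}
The map $f$ is $L_{\UN}$-Lipschitz for some $L_{\UN}<1$.
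\end{assumption}

\begin{theorem}[Theorem 1 of \cite{MOS}]\label{th:one}
Under Assumption~\ref{as:contraction}, \AAm{} reaches equality from all initial profiles, in DT and in CT. In CT, $U_t(\AAm)\le U_t(\UN)$ for all $t$, and the inequality can be strict.
\end{theorem}

The utility comparison is made in CT, as it is in \cite{MOS}. Appendix~\ref{apx:utility} shows that it does not extend to DT. The same example refutes the claim about \AAp{} made in this setting by Theorem~2 of \cite{MOS}.

\section{Affirmative Action with Several Equilibria}\label{sec:many}

\subsection{Basins of Attraction}

Now allow \UN{} to send the two groups to different limits. The next assumption refers to whichever of DT and CT is being considered.

\begin{assumption}[$k$ equilibria]\label{as:k}
The map $f$ has fixed points $p_1<\delta_1<p_2<\dots<\delta_{k-1}<p_k$, with $|f'(p_i)|<1$ for all $i$. Removing the \emph{separators} $\delta_i$ from $[0,1]$ leaves $k$ intervals, and every \UN{} trajectory that starts in the $i$th interval converges to $p_i$.
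\end{assumption}

Following the remark after Definition~4 of \cite{MOS}, we also allow $0$ or $1$ to be an unstable fixed point, in which case it counts as a separator. Let $\lambda(z)$ be the limit of the \UN{} trajectory from $z$. Then $\lambda$ is nondecreasing, since it equals $p_i$ on the $i$th interval and fixes each separator.

\begin{assumption}[Status quo bias]\label{as:sq}
$f_1\ge f_0$ everywhere.
\end{assumption}

\subsection{Reaching Equality and Its Effect on Utility}

The following is the main theorem.

\begin{theorem}[Theorem 3 of \cite{MOS}]\label{th:main}
Suppose that Assumption~\ref{as:k} holds and that $y_0$ is not a separator. In DT, suppose also that Assumption~\ref{as:sq} holds. Then \AAm{} reaches equality, exponentially fast, and both profiles converge to $\lambda(y_0)$.
\end{theorem}

So under-acceptance brings both groups to the lower of their two unconstrained limits. Over-acceptance, when it equalizes, brings both at least to the higher one. Write
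\[
U_\infty(\UN)=u(1)\big(g_A\lambda(x_0)+g_B\lambda(y_0)\big)
\]
for the limiting utility under \UN.

\begin{theorem}[Theorem 4 of \cite{MOS}]\label{th:utility}
Under the hypotheses of Theorem~\ref{th:main}, in DT and in CT,
\[
\lim_{t\to\infty}U_t(\AAm)=u(1)\lambda(y_0)\le U_\infty(\UN).
\]
If \AAp{} reaches equality, then
\[
\liminf_{t\to\infty}U_t(\AAp)\ge u(1)\lambda(x_0)\ge U_\infty(\UN).
\]
Both comparisons with \UN{} are strict when $u(1)>0$ and $\lambda(y_0)<\lambda(x_0)$.
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

Under-acceptance subjects both groups to the transition probabilities that the disadvantaged group generates on its own. Near a stable equilibrium of that group, these transitions erase differences in initial conditions. This accounts for equality with one equilibrium or many, and in either notion of time. Status quo bias serves only to stop the groups from trading places in a discrete step. Over-acceptance gives the groups different transition probabilities, which is why equality remains a hypothesis for that policy.

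\begin{thebibliography}{MOS18}

\bibitem[Dob56]{Dob}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains, I.
\emph{Theory of Probability and Its Applications}, 1(1):65--80, 1956.

\bibitem[MG24]{MG}
H.~Montaseri and A.~Gohari.
Impact of fairness regulations on institutions' policies and population qualifications.
arXiv:2404.04534, 2024.

\bibitem[MOS18]{MOS}
H.~Mouzannar, M.~I. Ohannessian, and N.~Srebro.
From fair decision making to social equality.
arXiv:1812.02952, December 2018. Also in \emph{Proceedings of the Conference on Fairness, Accountability, and Transparency}, pages 359--368, 2019. Our numbering follows the 2018 text.

\bibitem[WK19]{WK}
J.~Williams and J.~Z. Kolter.
Dynamic modeling and equilibria in fair decision making.
arXiv:1911.06837, 2019.

\bibitem[ZL20]{ZL}
X.~Zhang and M.~Liu.
Fairness in learning-based sequential decision algorithms: A survey.
arXiv:2001.04861, 2020.

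\bibitem[ZTL+20]{ZTL}
X.~Zhang, R.~Tu, Y.~Liu, M.~Liu, H.~Kjellstr\"om, K.~Zhang, and C.~Zhang.
How do fair decisions fare in long-term qualification?
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2010.11300.

\end{thebibliography}

\appendix

\section{Proofs}\label{apx:proofs}

\subsection{Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Both groups have rates $(0,m_t)$, and $F(z,(0,m_t))=b(m_t)+c(m_t)z$. Subtracting their equations gives $\Delta_{t+1}=c(m_t)\Delta_t$ in DT and $\dot\Delta_t=(c(m_t)-1)\Delta_t$ in CT, whose solutions are \eqref{eq:gap}. In CT, or if $c\ge0$, these are nonnegative. Then $m_t=y_t$, so $B$ receives its \UN{} rates $(0,y_t)$ and $y_t=\bar y_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Slide the argument of $a$ from $p$ to $0$, and that of $b$ from $p$ to $1$:
\[
\varphi(s)=a\big((1-s)p\big)-b\big((1-s)p+s\big),\qquad s\in[0,1].
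\]
Then $|\varphi|\le1$, $\varphi(0)=c(p)$, and
\[
f'(p)=c(p)+pa'(p)+(1-p)b'(p)=\varphi(0)-\varphi'(0).
\]
If $|c(p)|=1$, then $\varphi^2$ is maximal at $0$, so $\varphi(0)\varphi'(0)\le0$. Hence $|f'(p)|\ge\varphi(0)f'(p)=1-\varphi(0)\varphi'(0)\ge1$.
\end{proof}

\subsection{Section~\ref{sec:one}}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Since $|f'|<1$ everywhere, Lemma~\ref{lem:key} and compactness give $\max|c|<1$. So $\Delta_t\to0$ by \eqref{eq:gap}. In CT we have $m_t=\bar y_t$, and \eqref{eq:utility} gives $U_t(\UN)-U_t(\AAm)=u(1)g_A\bar\Delta_t\ge0$. This is positive at $t=0$ if $u(1)>0$ and $x_0>y_0$.
\end{proof}

\subsection{Section~\ref{sec:many}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:gap}, $m_t=y_t=\bar y_t$, which converges to $p=\lambda(y_0)$. Since $y_0$ is not a separator, $|f'(p)|<1$. By Lemma~\ref{lem:key}, $|c(m_t)|\to|c(p)|<1$, so \eqref{eq:gap} tends to zero exponentially.
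\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:utility}]
Since $\lambda(y_0)\le\lambda(x_0)$, the average $U_\infty(\UN)$ lies between $u(1)\lambda(y_0)$ and $u(1)\lambda(x_0)$, strictly so when these differ. The claim for \AAm{} now follows from Theorem~\ref{th:main} and \eqref{eq:utility}.

For \AAp, put $q=\lambda(x_0)$. As $\Delta_t\to0$, by \eqref{eq:utility} it suffices to show that $\liminf M_t\ge q$. In CT, group $A$ stays ahead and so receives its \UN{} rates. Hence $M_t=\bar x_t\to q$. This completes the proof in CT, which is the case argued in \cite{MOS}.

In DT the groups may trade places under \AAp, and we add an argument to cover this. Whichever group is ahead moves to $f(M_t)$, so
\[
M_{t+1}=f(M_t)+\varepsilon_t,\qquad 0\le\varepsilon_t\le|\Delta_{t+1}|\to0.
\]
Let $l=\min\{x_0,\min_{[q,1]}f\}$. Then $l\le f(q)=q$. Also $\lambda(l)\ge q$, because $\lambda(x_0)=q$ and $\lambda(f(z))=\lambda(z)\ge q$ for $z\ge q$. Thus $\lambda=q$ on $[l,q]$. If $l<q$, it follows that $q$ is one of the $p_i$ and that $f$ has no fixed point in $[l,q)$. Since $f'(q)<1$, we then have $f(z)>z$ throughout $[l,q)$. Whether or not $l<q$, therefore, $f$ maps $[l,1]$ into itself, and $M_t\ge l$ for all $t$.

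Suppose that $w=\liminf M_t<q$. Then $w\in[l,q)$, so the iterates of $w$ under $f$ converge to $q$, and $|f'(q)|<L$ for some $L<1$. The set of limit points of $(M_t)$ is closed, contains $w$, and is mapped into itself by $f$. Hence it contains $q$. Choose $0<r<q-w$ so small that $|f(z)-q|\le Lr$ whenever $|z-q|\le r$. The sequence $M_t$ visits $[q-r,q+r]$ infinitely often, and cannot leave it once all remaining errors satisfy $\varepsilon_t\le(1-L)r$. So $w\ge q-r$, a contradiction.
\end{proof}

\section{Examples}\label{apx:examples}

\subsection{Contraction Need Not Be Global}\label{apx:local}

Let $f_1(\beta)=1-[\frac12-\beta(1)]_+^2$ and $f_0(\beta)=[\beta(1)-\frac12]_+^2$, where $[v]_+=\max(v,0)$. Then $f_1\ge f_0$, and
\[
f(z)-z=(1-z)[z-\tfrac12]_+^2-z[\tfrac12-z]_+^2
\]
is negative on $(0,\frac12)$ and positive on $(\frac12,1)$. Also $f'(0)=f'(1)=\frac34$. So Assumption~\ref{as:k} holds in DT and CT with $p_1=0$, $\delta_1=\frac12$, $p_2=1$. Yet $c(\frac12)=1$, and when $y_0=\frac12$ the gap under \AAm{} is constant. Thus the gap need not contract globally, and Theorem~\ref{th:main} must exclude separators.

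\subsection{Limits of the Utility Comparisons}\label{apx:utility}

Let $g_A=g_B=\frac12$ and
\[
f_0(\beta)=f_1(\beta)=1-\tfrac12\big(\beta(0)+\beta(1)\big).
\]
Then $f(z)=1-z/2$, whose least Lipschitz constant is $L_{\UN}=\frac12$.

\paragraph{Under-acceptance in DT.}
From $(x_0,y_0)=(1,0)$, one step of \AAm{} leads to $(1,1)$ and one step of \UN{} leads to $(\frac12,1)$. If $u(1)>0$, then $U_1(\AAm)=u(1)>\frac34u(1)=U_1(\UN)$.

\paragraph{Over-acceptance in CT.}
Theorem~2 of \cite{MOS} supposes that Assumption~\ref{as:contraction} holds and that every DT step of \AAp{} satisfies $|\Delta_{t+1}|\le L_+|\Delta_t|$, with $L_+<1$. It asserts that \AAp{} has greater cumulative utility than \UN{} in CT whenever
\begin{equation}\label{eq:claimed}
L_{\UN}\ge1-\alpha\quad\text{and}\quad L_+\le1+\frac{L_{\UN}-1}{\alpha},
\qquad\text{where }\alpha=\frac{g_Bu(1)}{g_Bu(1)+|u(0)|}.
\end{equation}
Take the dynamics above with $u(1)=4$ and $u(0)=-1$, so that $\alpha=\frac23$. Under \AAp{} both groups have $F=1-M_t/2$, so $L_+=0$. The conditions \eqref{eq:claimed} read $\frac12\ge\frac13$ and $0\le\frac14$, and both hold.

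For any dynamics, $M_t=\bar x_t$ under \AAp{} in CT, so \eqref{eq:utility} gives
\begin{equation}\label{eq:difference}
U_t(\AAp)-U_t(\UN)=g_B\Big(u(1)\bar\Delta_t-\big(u(1)+|u(0)|\big)\Delta_t\Big).
\end{equation}
In the example, $\bar\Delta_t=\Delta_0e^{-3t/2}$ and $\Delta_t=\Delta_0e^{-t}$. The difference is $\frac12\Delta_0(4e^{-3t/2}-5e^{-t})$, which is negative for all $t$ when $\Delta_0>0$. The assertion is therefore false.

\paragraph{A correction.}
What is needed is a lower bound on $f'$. Keep the two contraction hypotheses and suppose that $f'\ge\ell$ on $[0,1]$. Then $\frac{d}{dt}\bar\Delta_t\ge-(1-\ell)\bar\Delta_t$ and $\frac{d}{dt}\Delta_t\le-(1-L_+)\Delta_t$. Solving these inequalities and integrating \eqref{eq:difference} gives
\[
\int_0^\infty\big(U_t(\AAp)-U_t(\UN)\big)\,dt\ \ge\ g_B\Delta_0\left(\frac{u(1)}{1-\ell}-\frac{u(1)+|u(0)|}{1-L_+}\right).
\]
If \eqref{eq:claimed} holds with $\ell$ in place of $L_{\UN}$, then $1-\ell\le\alpha(1-L_+)$. Since $\alpha\le u(1)/(u(1)+|u(0)|)$, the right side is then nonnegative, so \AAp{} has at least the cumulative utility of \UN.

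\end{document}
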